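# Limits of Tightening Entropy Upper Bounds on the Partition Function for High-Order Region Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much is gained, in the worst case, by replacing the fractional covering numbers of Hazan, Peng and Shashua with counting numbers of arbitrary sign. We allow every linear upper bound on the entropy with regions of at most $k$ variables, tightened for each model and maximized over the exact marginal polytope. On every bounded-degree graph, we show that the worst-case normalized error is the number of vertices one must delete to reach treewidth $k$, up to a constant factor and a polynomial change in $k$. Consequently, whenever signed counting numbers guarantee an error of $\epsilon$ per variable, fractional coverings guarantee $O(\epsilon)$ with regions of size $k^2\,\mathrm{polylog}(k)/\epsilon$. On planar graphs size $O(k/\epsilon)$ suffices, and grids show that this is optimal. The lower bounds need no complexity assumption.

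## 1 Introduction

A graphical model describes a distribution over many variables through interactions among a few of them at a time. Its normalizing constant, the partition function $Z$, is needed for inference and learning but is hard to compute. A standard upper bound replaces the entropy in the variational formula for $\ln Z$ by a weighted sum of entropies of small regions.

Hazan, Peng and Shashua [12] take the weights to be a fractional covering. These weights are non-negative, so the bound is a concave program on any region graph and can be tightened efficiently. The price is the loss of the negative weights used by hypertree bounds [23] and conditional entropy decompositions [8]. Still better weights might come from non-Shannon information inequalities [24]. We ask how much all such improvements can achieve together.

We answer this question in the worst case, separately for every graph $G$ of bounded degree. Let $\mathrm{err}_k(G)$ be the largest error of the best bound with regions of size $k$, over all pairwise models on $G$, in units of the logarithm of the number of states per variable. Let $\mathrm{del}_w(G)$ be the least number of vertices whose deletion leaves treewidth less than $w$. We prove

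$$\Omega\big(\mathrm{del}_{k^2\,\mathrm{polylog}\,k}(G)\big)\;\le\;\mathrm{err}_k(G)\;\le\;2\,\mathrm{del}_{\Omega(k)}(G).$$

The index on the left improves to $O(k)$ for planar graphs. It is nearly linear in $k$ for all graphs if we accept polylogarithmic losses. Thus entropy inequalities can improve on fractional coverings about as far as junction trees do, and no further. On the grid with $n$ vertices, fractional coverings have error $\Theta(n/\sqrt k)$ and the best signed bounds have error $\Theta(n/k)$. On expanders both have error $\Theta(n)$ for $k$ up to nearly $\sqrt n$.

After fixing the notation we prove the upper bounds, which use standard tools. We then give the main construction, which forces a model to have little entropy in a way that no small region detects. Finally we compare the two families of bounds and give a weaker lower bound for binary variables.

## 2 Notation, Problem Setup and Background

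Let $G$ be a graph on a set $V$ of $n\ge2$ vertices, with degrees at most $\Delta\geq 1$. Each vertex carries a variable with $q\ge2$ states. A *model on $G$* assigns a potential $\psi_\alpha\ge0$ to every vertex and edge $\alpha$. We write $\phi(x)=\sum_\alpha\ln\psi_\alpha(x_\alpha)$ and assume that $Z=\sum_xe^{\phi(x)}$ is positive. Then

$$\ln Z=\max_p\{\mathbb E_p\phi+H(p)\},\tag{1}$$

where $p$ ranges over all distributions on the $q^n$ assignments. When the potentials take values in $\{0,1\}$, $Z$ counts the *solutions*, namely the assignments with $\phi(x)=0$.

A *region* is any nonempty set $r$ of at most $k$ vertices, and $p_r$ is the marginal of $p$ on $r$. Given real *counting numbers* $c_r$, put

$$H_c(p)=\sum_rc_rH(p_r),\qquad U(c)=\max_p\{\mathbb E_p\phi+H_c(p)\}.\tag{2}$$

We call $c$ *valid* if $H_c(p)\ge H(p)$ for every $p$, in which case $U(c)\ge\ln Z$. A *fractional covering* has $c_r\ge0$ and $\sum_{r\ni v}c_r=1$ for every $v$. It is always valid [18]. We study

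$$\mathrm{err}_k(G)=\sup_{q,\psi}\ \inf_{c\text{ valid}}\ \frac{U(c)-\ln Z}{\ln q},$$

and the same quantity $\mathrm{err}^+_k(G)$ with $c$ restricted to fractional coverings. Both the regions and their numbers may be chosen after seeing the model.

The programs in [12] maximize over locally consistent beliefs rather than true marginals. This can only increase (2), so our lower bounds apply to them and to every other relaxation of the marginal polytope. Our upper bounds concern (2), which isolates the error due to the entropy bound.

We use two standard facts about an $n$-vertex graph of treewidth less than $w$.

- **(S1)** For any non-negative vertex weights, deleting some set of at most $w$ vertices leaves components with at most half the total weight.
- **(S2)** Deleting some set of at most $wn/k$ vertices leaves components with at most $k$ vertices.

A *thin bramble* of size $g$ is a family of connected vertex sets $B_1,\dots,B_g$ such that any two intersect or are joined by an edge, and no vertex lies in more than two. We need a function $f$ such that treewidth at least $f(g)$ forces a thin bramble of size $g$.

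- **(B1)** For all graphs one can take $f(g)=g^2\,\mathrm{polylog}\,g$ [11, Theorem 1.1].
- **(B2)** For planar graphs one can take $f(g)=6g$. A planar graph of this treewidth has a $g\times g$ grid minor [22], and we let $B_i$ be the union of its $i$-th row and $i$-th column.

## 3 Bounding the Error of High-Order Regions

We first show what is achievable. The counting numbers in this section depend only on the graph.

**Theorem 1.** *Let $w,k\ge1$ be integers.*

*(a) $\mathrm{err}_{5\Delta w}(G)\le2\,\mathrm{del}_w(G)$.*

*(b) If deleting $d$ vertices leaves components with at most $k$ vertices, then $\mathrm{err}^+_k(G)\le(\Delta+1)d$. In particular,*

$$\mathrm{err}^+_k(G)\le(\Delta+1)\big(\mathrm{del}_w(G)+wn/k\big).$$

**Proof:** Consider a tree decomposition of $G$ with root bag $W$. For every other bag $B$, let $B^-$ be its intersection with its parent. Given $p$, the junction tree distribution $p'(x)=p(x_W)\prod_Bp(x_B\mid x_{B^-})$ has the same bag marginals as $p$. Hence $\mathbb E_{p'}\phi=\mathbb E_p\phi$, and

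$$H(p')=H(p_W)+\sum_B\big(H(p_B)-H(p_{B^-})\big)\ge H(p).\tag{3}$$

By (1), if $H_c(p)\le H(p')+|W|\ln q$ for all $p$, then $U(c)\le\ln Z+|W|\ln q$.

(a) Put $a=\Delta w$, and start with a set $W$ attaining $\mathrm{del}_w(G)$. For a component $K$ of $G-W$, let $e(K)$ count the edges between $K$ and $W$. While some $K$ has $e(K)\ge4a$, weight its vertices by their numbers of neighbors in $W$, and move the separator given by (S1) into $W$. The new components $K'$ satisfy

$$\sum_{K'}e(K')\le e(K)+a,\qquad e(K')\le e(K)/2+a.$$

Therefore $\sum_{K'}\max\{e(K')-2a,0\}\le e(K)-3a$. This follows from the first inequality when at least two terms are positive, and from the second otherwise.

The quantity $\sum_K\max\{e(K)-2a,0\}$ thus drops by at least $a$ in each step. It starts at no more than $\Delta\,\mathrm{del}_w(G)$, and each step adds at most $w$ vertices. So the process ends with $|W|\le2\,\mathrm{del}_w(G)$.

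Each remaining component has a tree decomposition with bags of size at most $w$. Add the component's neighbors in $W$ to all these bags, and attach the decomposition to the root $W$. The non-root bags have size at most $5\Delta w$. Define $H_c$ by the middle expression in (3), with $H(p_W)$ replaced by $\sum_{v\in W}H(p_v)$. It is valid and exceeds $H(p')$ by at most $|W|\ln q$.

(b) Partition $V$ into the components and the deleted singletons, and set $c_r=1$ on the parts. Let $W$ consist of the deleted vertices and their neighbors. Taking $W$ as the root and the parts as leaves gives a tree decomposition, and (3) gives

$$H_c(p)\le H(p')+\sum_{\text{parts }r}H(p_{r\cap W})\le H(p')+|W|\ln q.$$

The last claim follows from (S2). □

Negative counting numbers therefore let us stop cutting the graph when its pieces have small treewidth, rather than small size. We now show that in the worst case they allow little else.

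## 4 Hiding Entropy from High-Order Regions

Suppose that a distribution on the solutions of a model has the same region entropies as some distribution of much larger entropy. Every valid $c$ must bound the larger entropy, so it must overestimate $\ln Z$. We obtain such pairs from linear algebra.

Attach $b$ rational coordinates to every vertex. Call a linear equation or a monomial *local* if it involves only the coordinates of one vertex or of two adjacent vertices. A *scheme of load $b$* consists of a subspace $A\subseteq(\mathbb Q^b)^V$ and a rational quadratic form $Q$ with the following properties.

1. $A$ is defined by local linear equations, and all monomials of $Q$ are local.
2. $Q\ge0$ on $A$. Its zeros in $A$ then form a subspace $A_0$.
3. $A$ and $A_0$ have the same projection onto the coordinates of every region.

The *gain* of the scheme is $\dim A-\dim A_0$. The linear equations that cut $A_0$ out of $A$ never appear in the model. They are enforced together by the single condition $Q=0$.

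**Theorem 2.** *If $G$ has a scheme of load $b$ and gain $\gamma$, then $\mathrm{err}_k(G)\ge\gamma/b$.*

**Proof:** Choose an integer basis $e_1,\dots,e_N$ of $A$ whose first $N_0$ vectors span $A_0$, and put $\kappa=\sum_i\|e_i\|_\infty$. We may assume $N>0$. Fix $\delta>0$, let the integer $M$ tend to infinity, and write $\lambda=M\ln M$. Implied constants may depend on $G$, the scheme and $\delta$, but not on $M$ or $c$.

*The model.* A state of a vertex is a $b\times M$ integer matrix with entries in $[-\kappa M,\kappa M]$, together with a *pad* taking $P=\lceil e^{\delta\lambda}\rceil$ values. Thus $\ln q=(b+\delta+o(1))\lambda$. Apart from the pads, an assignment is a matrix with $M$ columns in $(\mathbb Z^b)^V$.

Consider the random matrix whose columns are independent copies of $\sum_{i\le N_0}u_ie_i$, where the $u_i$ are independent and uniform in $\{1,\dots,M\}$. For each monomial of $Q$, record the inner product of the corresponding two rows. Each inner product has $O(M^3)$ possible values, so some record has probability at least $M^{-O(1)}$. Let $X$ be the matrix conditioned on this record.

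The potentials require that every column satisfies the equations of $A$, and that the inner products equal the record. They ignore the pads. By property 1 this is a model on $G$, and $X$ is always a solution.

The record determines the sum of $Q$ over the columns, and this sum is zero for $X$. By property 2, every column of every solution lies in $A_0$. A subspace of dimension $\rho$ contains at most $(2\kappa M+1)^\rho$ vectors with the allowed entries. Hence

$$\ln Z\le(N_0+n\delta+o(1))\lambda.\tag{4}$$

*Region entropies.* Let $Y$ have independent columns $\sum_{i\le N}u_ie_i$, with no conditioning, so that $H(Y)=N\lambda$. Give $X$ and $Y$ constant pads.

Let $\rho$ be the dimension of the common projection of $A$ and $A_0$ onto a region $r$. Both $X_r$ and $Y_r$ take at most $(2\kappa M+1)^{\rho M}$ values. A linear map of rank $\rho$ applied to the $u_i$ takes any given value with probability at most $M^{-\rho}$. So every value of $X_r$ or $Y_r$ has probability at most $M^{-\rho M+O(1)}$. Therefore

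$$H(X_r)=\rho\lambda+o(\lambda),\qquad H(Y_r)=\rho\lambda+o(\lambda).\tag{5}$$

*The counting numbers.* Very large counting numbers could exploit the error terms in (5). The pads prevent this. Let $c$ be valid with $U(c)\le N\lambda$, and for $J\subseteq V$ put $\ell_J=\sum_{r\cap J\ne\emptyset}c_r$.

Let the pads in $J$ equal one common uniform symbol, and keep the other pads constant. With a constant matrix, this distribution has $H_c=\ell_J\ln P$, so validity gives $\ell_J\ge0$. With the matrix $X$, drawn independently of the pads, it is supported on solutions, so

$$H_c(X)+\ell_J\ln P\le U(c)\le N\lambda.$$

Since $H_c(X)\ge0$, we get $0\le\ell_J\le N/\delta$. Now $\sum_{r\subseteq J}c_r=\ell_V-\ell_{V\setminus J}$, so Möbius inversion gives $c_r=O(1)$. By (5) and validity,

$$U(c)\ge H_c(X)=H_c(Y)-o(\lambda)\ge N\lambda-o(\lambda).$$

The resulting bound also holds when $U(c)>N\lambda$. Together with (4) it gives $\mathrm{err}_k(G)\ge(\gamma-n\delta)/(b+\delta)$. Let $\delta\to0$. □

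The potentials can be made strictly positive. Replacing their zeros by a tiny constant barely changes $Z$ and cannot decrease $U(c)$.

We next build schemes in a given graph. A thin bramble lets us evaluate an arbitrary quadratic form in a few values. A linear network then lets this one form constrain many more values, through the equality case of Bessel's inequality.

**Theorem 3.** *Let $b=\Delta+3$ and $m=bk$. Suppose that $G$ has a thin bramble $B_1,\dots,B_g$ with $g\ge m$, and choose terminals $t_i\in B_i$.*

*(a) $G$ has a scheme of load $b$ and gain $g-m$.*

*(b) Let $W\subseteq V$ have at least $m$ vertices. If every $m$-subset of $W$ is joined to the set of terminals by $m$ vertex-disjoint paths, then $G$ has a scheme of load $b$ and gain at least $|W|-g$.*

**Proof:** In both parts, every vertex of $B_i$ stores a copy of a value $y_i$, and copies are set equal along the edges inside $B_i$. This uses at most two coordinates per vertex. By the definition of a bramble, every product $y_iy_j$ can be written as a local monomial. Unused coordinates are set to zero.

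(a) Impose no further equations, so that $A\cong\mathbb Q^g$. Let $Q$ be the squared distance from $y$ to the subspace

$$A_0=\{(u(1),\dots,u(g)): u\text{ is a polynomial of degree less than }m\}.$$

A region sees at most $2k\le m$ of the $y_i$, and any $m$ of them are unconstrained on $A_0$.

(b) *The network.* Let $\Gamma$ be a $V\times V$ matrix supported on pairs of adjacent vertices. For $z\in\mathbb Q^W$, extended by zero to $V$, define

$$s=(I-\Gamma)^{-1}z,\qquad y_i=s_{t_i},$$

and write $y=Tz$. We claim that $\Gamma$ can be chosen so that every $m$ columns of $T$ are independent.

Fix $m$ vertices of $W$ and their disjoint paths. Set $\Gamma_{vu}=1$ when $v$ follows $u$ on a path, and set the other entries to zero. Then $\Gamma$ is nilpotent, and the corresponding $m$ columns of $T$ contain a permutation matrix. So one of their minors is a nonzero rational function of $\Gamma$. There are finitely many $m$-subsets, so some rational $\Gamma$ makes all these minors and $\det(I-\Gamma)$ nonzero.

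Vertex $v$ stores $s_v$ and a copy of $s_u$ for each neighbor $u$. Then $z_v=s_v-\sum_u\Gamma_{vu}s_u$ is a linear function of the coordinates of $v$. The equations state that copies agree, that $z_v=0$ for $v\notin W$, and that $y_i=s_{t_i}$. They are local, and their solution space $A$ is parametrized by $z\in\mathbb Q^W$.

*The quadratic form.* Let $\bar T$ consist of a maximal independent set of rows of $T$, and let $\bar y=\bar Tz$ be the corresponding entries of $y$. Every $m$ columns of $\bar T$ are still independent. For a positive diagonal rational matrix $D$, put

$$Q=z^\top D^{-1}z-\bar y^\top(\bar TD\bar T^\top)^{-1}\bar y.$$

All its monomials are local. On $A$, it is the squared distance from $D^{-1/2}z$ to the column space of $D^{1/2}\bar T^\top$. Thus $Q\ge0$, and $A_0$ is the column space of $D\bar T^\top$, which has dimension at most $g$.

*The projections.* The coordinates of a region equal $Lz$, where $L$ does not depend on $D$ and has rank $\rho\le bk=m$. Property 3 asks that $LD\bar T^\top$ also has rank $\rho$.

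Choose a set $J$ of $\rho$ independent columns of $L$. If the diagonal of $D$ is the indicator of $J$, then $LD\bar T^\top=L_J(\bar T_J)^\top$. This has rank $\rho$, because both $L_J$ and $\bar T_J$ have independent columns. So some $\rho\times\rho$ minor of $LD\bar T^\top$ is a nonzero polynomial in $D$. Choose a positive rational $D$ at which these polynomials, one for each region, are all nonzero. □

It remains to find a large set $W$. The key observation is that a minimum set destroying all large thin brambles has the required paths, unless a small separator splits the problem in two.

**Theorem 4.** *With $f$ as in (B1), or as in (B2) when $G$ is planar,*

$$\mathrm{err}_k(G)\ge\frac{\mathrm{del}_{f(4(\Delta+3)k)}(G)}{3(\Delta+3)}.$$

**Proof:** Keep $b$ and $m$ from Theorem 3. For an induced subgraph $F$, let $\gamma(F)$ be the largest gain of a scheme of load $b$ on $F$. Schemes on vertex-disjoint subgraphs combine by direct sum, and their gains add.

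Let $\tau(F)$ be the least number of vertices whose deletion leaves no thin bramble of size $4m$. Then $\tau(G)\ge\mathrm{del}_{f(4m)}(G)$. By Theorem 2, it suffices to prove

$$3\gamma(F)\ge\tau(F)+m\qquad\text{whenever }\tau(F)\ge1.\tag{6}$$

We use induction on the number of vertices. Take a thin bramble of size $4m$ in $F$, choose its terminals, and let $W$ attain $\tau(F)$. Theorem 3(a) gives $\gamma(F)\ge3m$, which proves (6) if $|W|<m$. If Theorem 3(b) applies to $W$, then also $\gamma(F)\ge\tau(F)-4m$. Adding twice the first inequality proves (6).

Otherwise, Menger's theorem gives an $m$-subset $J\subseteq W$ and a set $S$ with $|S|<m$ that meets every path from $J$ to a terminal. At least $2m$ sets of the bramble avoid $S$, and they all lie in one component $K$ of $F-S$. This component contains a terminal, so it is disjoint from $J$. Let $R=F-S-K$.

The union of a bramble is connected, so every bramble avoiding $S$ lies within $K$ or within $R$. In particular,

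$$\tau(F)\le\tau(K)+\tau(R)+m.$$

If $\tau(R)=0$, then deleting $(W\cap K)\cup S$ destroys all thin brambles of size $4m$. This set has at most $|W|-m+|S|<|W|$ vertices, a contradiction. So $\tau(R)\ge1$, and both $K$ and $R$ are smaller than $F$.

Induction gives $3\gamma(R)\ge\tau(R)+m$. The same inequality holds for $K$: by induction if $\tau(K)\ge1$, and otherwise because $\gamma(K)\ge m$ by Theorem 3(a). Adding the two inequalities proves (6). □

For planar graphs of bounded degree, Theorems 1(a) and 4 agree up to constant factors in both the error and the region size. For general graphs, a different scheme avoids the square in (B1) at a polylogarithmic cost.

**Theorem 5.** *There is an absolute constant $C$ such that every graph satisfies*

$$\mathrm{err}_k(G)\ge\frac{\mathrm{del}_{w_0}(G)}{C\log^6n},\qquad w_0=\lceil Ck\log^5n\rceil.$$

**Proof:** We first build a scheme on a subgraph of treewidth $w\ge w_0$. Let $N=\lfloor w/\log^4n\rfloor$. Fast multipoint evaluation [7, Chapters 8 and 10] gives a rational linear circuit with $O(N\log^3N)$ wires that maps the coefficients of a polynomial $u$ of degree less than $N$ to $u(1),\dots,u(2N-1)$. We may assume that its fan-in and fan-out are at most two.

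We use the following result of Grohe and Marx [10], stated in [11, Lemma 4.1]. A graph of treewidth $w$ has a vertex set $W$, and a distribution on paths between each pair in $W$, such that the path between two independent uniform members of $W$ visits any given vertex with probability $O(\log w/w)$.

Place the nodes of the circuit at independent uniform members of $W$, and route each wire along such a random path. Each vertex meets $O(1)$ paths in expectation. The wires split into $O(1)$ matchings, and within a matching the paths are independent. By the Chernoff and union bounds, some outcome has $O(\log n)$ paths through every vertex. Copying values along the paths turns the circuit into local equations with load $b=O(\log n)$. Their solution space $A$ is the space of polynomials $u$.

Put $m=bk$. For distinct rationals $\alpha_1,\dots,\alpha_{N-m}$, let

$$Q(u)=\sum_ju(\alpha_j)^2.$$

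Since $u^2$ has degree at most $2N-2$, interpolation writes $Q$ as a linear combination of $u(1)^2,\dots,u(2N-1)^2$. These are local monomials. The space $A_0$ consists of the polynomials vanishing at every $\alpha_j$, and has dimension $m$.

The coordinates of a region $r$ span a space $L_r$ of linear functionals on $A$, of dimension at most $m$. Choose the $\alpha_j$ in turn so that, for every $r$, evaluation at $\alpha_j$ lies outside the span of $L_r$ and the earlier evaluations. This is possible because that span is a proper subspace, so it contains fewer than $N$ evaluations. Then no nonzero member of $L_r$ vanishes on $A_0$, which is property 3. For large $C$, the gain is $N-m\ge w/(2\log^4n)$.

Now decompose $G$ in rounds. In each round, from every component of treewidth $w\ge w_0$, delete at most $w+1$ vertices so that its pieces have at most half its size, using (S1). After at most $\log_2n$ rounds the treewidth is below $w_0$. If $\mathrm{del}_{w_0}(G)>0$, some round therefore treats disjoint subgraphs whose treewidths satisfy

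$$\sum_i(w_i+1)\ge\mathrm{del}_{w_0}(G)/\log_2n.$$

Apply Theorem 2 to the direct sum of their schemes. □

## 5 Comparing Coverings with Signed Counting Numbers

The deletion number bounds the error of signed counting numbers from below and that of fractional coverings from above. We can therefore compare them on the same graph. In this section $\Delta$ is fixed.

**Theorem 6.** *Suppose that $\mathrm{err}_k(G)\le\epsilon n$, where $0<\epsilon\le1$.*

*(a) $\mathrm{err}^+_{k'}(G)=O(\epsilon n)$ for some $k'=k^2\,\mathrm{polylog}(k)/\epsilon$.*

*(b) If $G$ is planar, the same holds for some $k'=O(k/\epsilon)$.*

*(c) $\mathrm{err}^+_{k'}(G)=O(\epsilon n\log^6n)$ for $k'=\lceil k/\epsilon\rceil$.*

**Proof:** Let $w=f(4(\Delta+3)k)$. Theorem 4 gives $\mathrm{del}_w(G)=O(\epsilon n)$. Theorem 1(b) with $k'=\lceil w/\epsilon\rceil$ then proves (a) and (b). For (c), use Theorem 5 and apply Theorem 1(b) with $w_0$. □

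A family of graphs is *hyperfinite* if, for every $\epsilon>0$, deleting an $\epsilon$ fraction of the vertices can break each member into components whose size is bounded in terms of $\epsilon$. By Theorems 1(b) and 4 together with (S2), the error per variable tends to zero uniformly over a bounded-degree family as $k\to\infty$ exactly when the family is hyperfinite. This holds with or without negative counting numbers.

Expanders are at the other extreme. Their balanced separators have linear size, so (S1) gives $\mathrm{del}_w(G)+w=\Omega(n)$. Theorem 4 then gives $\mathrm{err}_k(G)=\Omega(n)$ for $k\le\sqrt n/\mathrm{polylog}\,n$, which is the order achieved by singleton regions. By Theorem 5, the error remains at least $n/\mathrm{polylog}\,n$ up to $k=n/\mathrm{polylog}\,n$.

The experiments in [12] use grids, where we can determine both rates.

**Theorem 7.** *Let $G$ be the $\ell\times\ell$ grid, with $n=\ell^2$ and $\ell\ge14k$. Then*

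$$\mathrm{err}_k(G)=\Theta(n/k),\qquad\mathrm{err}^+_k(G)=\Theta(n/\sqrt k).$$

**Proof:** Deleting every $w$-th column shows that $\mathrm{del}_w(G)\le n/w$. Theorem 1(a) gives $\mathrm{err}_k(G)=O(n/k)$ for $k\ge20$, and Theorem 1(b) covers smaller $k$.

Each $14k\times14k$ block has a thin bramble of size $14k$. By Theorem 3(a), it has a scheme of load $7$ and gain $7k$. Disjoint blocks give $\mathrm{err}_k(G)\ge k\lfloor\ell/(14k)\rfloor^2$.

Deleting every $(\lfloor\sqrt k\rfloor+1)$-th row and column gives $\mathrm{err}^+_k(G)=O(n/\sqrt k)$ by Theorem 1(b).

For the remaining bound, give each vertex two bits. Require the first to be constant along rows and the second along columns. Then $q=4$ and $\ln Z=\ell\ln4$. A region $r$ meets at least $2\sqrt{|r|}$ rows and columns in total. Under the uniform distribution on solutions,

$$H(p_r)\ge\sqrt{|r|}\,\ln4\ge|r|\ln4/\sqrt k.$$

Every fractional covering has $\sum_rc_r|r|=n$, so $\mathrm{err}^+_k(G)\ge n/\sqrt k-\ell$. □

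On grids, signed regions of size $k$ reach $\epsilon=\Theta(1/k)$, while fractional coverings need size $\Theta(k^2)=\Theta(k/\epsilon)$. Thus the region size in Theorem 6(b) is attained.

## 6 Restricting to Binary Variables

Theorem 2 needs many states per variable. The next example shows that small regions also fail on sparse binary models. It uses potentials on triples, for which (1) and (2) are unchanged.

**Theorem 8.** *There is an absolute constant $C$ with the following property. For $k\ge2$ and $n\ge Ck^2\log^Ck$, some model on $n$ binary variables satisfies*

$$U(c)\ge\ln Z+\frac{n}{C\log^Ck}$$

*for every valid $c$. Each potential involves at most three variables, and each variable appears in at most $C$ potentials.*

**Proof:** Let $\mathbb F$ be a field of characteristic two with $4k\le|\mathbb F|<8k$, and fix distinct points $a_1,\dots,a_{4k}$ in it. Let $P_d\subseteq\mathbb F^{4k}$ consist of the evaluation vectors of polynomials of degree less than $d$.

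For $\theta\in\{0,1\}$ we build a Boolean circuit, divided among *players*, one for each point $a$, and *testers*. The variables are its wires. The potentials enforce the gates and require every tester to accept.

*A test.* Suppose that each player $a$ holds $v_1(a),\dots,v_k(a)$, and we wish to check that $v_1,\dots,v_k\in P_d$. The player takes further inputs $v_{k+1}(a),\dots,v_{2k}(a)$. It forms the polynomial of degree less than $2k$ with value $v_j(a)$ at $a_j$ for $j\le2k$. It sends the value at $a_{2k+i}$ to tester $i$, for $i\le2k$. Each tester checks that the vector it receives lies in $P_d$.

All players apply the same invertible linear map. So the testers all accept exactly when $v_1,\dots,v_{2k}\in P_d$.

Fix any $k$ testers, and let $\xi$ denote the vectors they receive. By interpolation, $\xi$ and $v_1,\dots,v_k$ determine the further inputs, coordinate by coordinate. If the further inputs are uniform in $P_d^k$, then $\xi$ is therefore uniform in $P_d^k$ and independent of $v_1,\dots,v_k$. Using only XOR and copy gates, the wires of these testers and of player $a$ are fixed $\mathbb F_2$-linear functions of $\xi$ and $v_1(a),\dots,v_k(a)$.

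*The circuit.* Player $a$ has inputs $h(a),x_1(a),\dots,x_k(a)$ and computes $y(a)=h(a)+\theta a^{2k}$. Three separate tests check that

$$h\in P_k,\qquad x_1,\dots,x_k\in P_{2k},\qquad yx_1,\dots,yx_k\in P_{3k},$$

where products are pointwise and the first test is padded with zero vectors. The circuits for $\theta=0$ and $\theta=1$ have the same wires. By fast evaluation and interpolation [7], there are $k^2\,\mathrm{polylog}\,k$ of them.

For $\theta=0$, the third condition follows from the first two. For $\theta=1$ and $x_j\ne0$, the product $yx_j$ has degree $2k+\deg x_j<4k$, so the third condition says that $x_j\in P_k$. The partition functions therefore satisfy $Z_0=|\mathbb F|^{k^2}Z_1$.

*Region entropies.* Let $p^\theta$ be uniform on the solutions. The wires of a region belong to some $k$ players and some $k$ testers of each test. For either $\theta$, the values $y(a),x_j(a)$ at these players and the three vectors $\xi$ are independent and uniform.

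Each wire of the region is a function of these values. It is the same function for both $\theta$, except that the bits of $h(a)=y(a)+\theta a^{2k}$ and the wires of the first test may change by a constant. Hence $H(p^0_r)=H(p^1_r)$ for every region. For the model with $\theta=1$,

$$U(c)\ge H_c(p^1)=H_c(p^0)\ge\ln Z_0=\ln Z_1+k^2\ln|\mathbb F|.$$

Take as many disjoint copies as fit among the $n$ variables, and fix the remaining variables. Entropies add over independent copies, so the same argument gives the claim. □

On binary models of bounded degree, an error of $\epsilon n$ can thus require regions of size $\exp(\epsilon^{-\Omega(1)})$.

## 7 Related Work

Upper bounds from valid counting numbers include trees and hypertrees [23], conditional entropy decompositions [8], weighted mini-buckets [17] and fractional coverings [12]. Guarantees are known for particular choices. Jung and Shah [15] use graph partitions on minor-excluded graphs, and Theorem 1(b) follows their idea. Cosson and Shah [5] bound the approximation ratio of tree-reweighted methods on each graph, and also consider subgraphs of bounded treewidth. Risteski [21] and Jain, Koehler and Risteski [14] analyze convex hierarchies on dense models. We know of no earlier lower bound that applies, on a prescribed graph, to all valid counting numbers.

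The closest lower bounds in spirit are those of Chandrasekaran, Srebro and Harsha [4] and Marx [19]. Under complexity assumptions, they show that large treewidth makes inference or constraint satisfaction hard. Our results concern a narrower class of methods, but they are unconditional, allow unlimited computation in both the maximization and the tightening, and measure the size of the error.

Several ingredients come from elsewhere. Fixing inner products to force linear relations is Behrend's idea [1]. Gowers and Janzer [9] use Gram matrices to build cliques determined by a few of their vertices, which is essentially the configuration behind Theorem 3(a). Representing disjoint paths by generic matrices is standard in matroid theory [20] and network coding [16]. The decomposition in Theorem 1(a) is a bounded-degree form of protrusion decomposition [6]. Theorem 8 uses probing security [13], multiplication of polynomial shares [3] and batch verification of shares [2]. The main new steps are the Bessel construction in Theorem 3(b) and its combination with minimum deletion sets in Theorem 4.

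## 8 Conclusions and Discussion

We have related the worst-case error of the best region-based entropy bound on a bounded-degree graph to its distance from bounded treewidth. Fractional coverings converge on the same graph families as the best signed bounds, and the cost of non-negativity is polynomial in the region size and the inverse accuracy. On grids this cost is exactly a squaring of the region size.

Two gaps remain. For general graphs we obtain either a constant factor in the error or a nearly linear dependence on $k$, but not both. In particular, we do not know whether expanders have error $\Omega(n)$ when $k$ is a small constant fraction of $n$.

Our lower bounds for a prescribed graph also use many states and very strong potentials, so they do not exclude larger gains on models with weak interactions. For a fixed number of states, Theorem 8 shows that the worst-case error per variable decays at most polylogarithmically in $k$. Whether it tends to zero at all remains open.
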